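\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\def\rea{\mathbb{R}}
\def\calc{\mathcal{C}}
\def\calr{\mathcal{R}}
\def\col{\mathrm{col}}
\def\diag{\mathrm{diag}}

\begin{document}

\title{A short proof of a corrected immersion and invariance path following theorem via one-way level sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Yi, Ortega, Manchester and Siguerdidjane on following a closed planar path with an underactuated mechanical system. Its convergence and invariance clause is false as printed, so we prove a corrected version. We assume the original hypotheses, together with the growth and coordinate conditions that the original proof uses tacitly. Then all solutions are bounded, there is no equilibrium on the path, and the output tends either to the path or to a critical point of the function defining it. An output that starts on the path with the target velocity stays on it. Boundedness and convergence both come from one observation: a regular level of the path error cannot be crossed upwards while the velocity error is small. If, in addition, the output and the velocity error form an autonomous cascade and the critical points are nondegenerate, convergence to the path is almost global exactly when the squared path error has no local minimum off the path.
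\end{abstract}

\section{Introduction}

A common way to make a vehicle or a robot follow a curve $\{\Phi=0\}$ is to choose a planar vector field that leads to the curve, and then drive to zero the difference $z$ between the output velocity and this field. Yi, Ortega, Manchester and Siguerdidjane \cite{YI} carried this out for underactuated mechanical systems with the \emph{immersion and invariance} (I\&I) technique of \cite{ASTORT,ORT}. Their main result, \cite[Propositions 3 and 4]{YI}, asserts that a static feedback solves the \emph{path following problem} (PFP) once it stabilizes $z$ and keeps the remaining coordinates bounded. The difficulty is that $\Phi$ always has critical points inside a closed path, and the field vanishes there.

For $z\equiv0$ and constant gains, Kapitanyuk, Proskurnikov and Cao \cite[Lemma 2]{KAP} proved that every solution approaches either the path or the critical set. Two kinds of argument are available when $z\not\equiv0$. The first is an input-to-state estimate that needs a lower bound on $|\nabla\Phi|$. This bound is obtained by working near the path \cite{YAOCAO}, by assuming it along the solution \cite[Proposition 1]{GOO}, or by adding a controller state that removes the critical points \cite{YAOetal,YIN,GOO}. The second kind allows critical points and uses chain recurrence for asymptotically autonomous systems \cite{MST}, as in the cascade theorem of \cite{WEL}. In \cite{YI}, however, the field may depend on internal coordinates that never settle, and $z$ may decay arbitrarily slowly.

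Here we give a direct argument that covers this generality. Our contributions are the following.

\begin{itemize}
\item[{\bf C1}] We prove the main result of \cite{YI}, in corrected form, from the sign of one derivative on one level set. No decay rate, comparison system, lower bound on $|\nabla\Phi|$ along the solution, or chain recurrence is involved. No result of \cite{YI} is used.
\item[{\bf C2}] We show that the corrections are unavoidable. For autonomous cascades with nondegenerate critical points, we also give a necessary and sufficient condition for the almost global convergence announced in \cite{YI}.
\end{itemize}

We stress that \cite[Proposition 4]{YI} is \emph{not} proved here verbatim, because it is false. Its boundedness and forward motion claims are obtained in full, once the conditions used tacitly in its proof are stated (Assumption \ref{ass3}). Its convergence claim needs an exceptional set, which may have interior points. Its invariance claim needs a condition on the initial velocity.

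Section \ref{sec2} states the problem. Section \ref{sec3} recalls the target dynamics and proves the level set property, from which Section \ref{sec4} derives the main result. The counterexamples are in Section \ref{sec5}, and Section \ref{sec6} concludes.

\medskip\noindent
\textbf{Notations.} We write $|\cdot|$ for the Euclidean norm, $\|v\|_Q^2=v^\top Qv$, $\nabla f=(\partial f/\partial x)^\top$ and $J=\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right]$. The pseudoinverse of $B$ is $B^\dagger$. Mappings are smooth, and ``invariant'' means forward invariant. References to \cite{YI} are to its arXiv version.

\section{Problem Formulation}
\label{sec2}

The plant is the port-Hamiltonian system
\begin{equation}
\label{pH}
\dot x=\begin{bmatrix}0&A(q)\\-A^\top(q)&-R(x)\end{bmatrix}\nabla H(x)+\begin{bmatrix}0\\G(q)\end{bmatrix}u,
\qquad H=\tfrac12p^\top M^{-1}(q)p+U(q).
\end{equation}
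Here $x=\col(q,p)\in\rea^{2n}$ and $u\in\rea^m$ with $2\le m<n$. The matrices $A$ and $G$ have full rank, $M>0$, and $R+R^\top\ge0$. The output is $y=h(q)\in\rea^2$, where $\nabla h$ has rank two. Its velocity $\dot y=\nabla h^\top AM^{-1}p$ is a function of the state. The path is a Jordan curve $\calc=\{\xi\in\rea^2\mid\Phi(\xi)=0\}$. The next two assumptions are those of \cite{YI}.

\begin{assumption}
\label{ass1}
The set $\Omega:=\{\xi\in\rea^2\mid\nabla\Phi(\xi)=0\}$ is finite, and $\Phi(a)\Phi(b)>0$ for all $a,b\in\Omega$.
\end{assumption}

\begin{assumption}
\label{ass2}
{\bf(i)} The matrix $\nabla h^\top AM^{-1}G$ has rank two. {\bf(ii)} There are coordinates $q_N=N(q)\in\rea^{n-2}$ such that $T:=\col(h,N)$ is injective.
\end{assumption}

In particular, $\Omega$ does not meet $\calc$. It is nonempty, since $\Phi$ has an extremum inside $\calc$. With $\calc_x:=\{x\mid\Phi(h(q))=0\}$, the PFP of \cite{YI} asks for a feedback with three properties.

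\begin{itemize}
\item[\bf P1] \emph{Boundedness:} every solution is bounded.
\item[\bf P2] \emph{Convergence and invariance:} solutions converge to $\calc_x$, and $\calc_x$ is invariant.
\item[\bf P3] \emph{Forward motion:} $\dot x\neq0$ on $\calc_x$.
\end{itemize}

\section{The Target Dynamics}
\label{sec3}

\subsection{Target oscillator and off-the-manifold coordinate}

Put $V:=\frac12\Phi^2$. The target dynamics of \cite{YI} is
\begin{equation}
\label{target}
\dot\xi=\alpha(\xi,x):=w(\xi,x)J\nabla\Phi(\xi)-\calr(\xi)\nabla V(\xi),
\end{equation}
where $\calr(\xi)$ is positive definite and the scalar $w(\xi,x)$ is nonzero whenever $\xi\in\calc$. The off-the-manifold coordinate is the velocity error
\begin{equation}
\label{z}
z=\phi(x):=\dot y-\alpha(y,x).
\end{equation}
We measure the strength of the damping term by
$$
\mu(\xi):=\lambda_{\min}\{\calr(\xi)\}\,|\nabla V(\xi)|.
$$
This function is continuous and vanishes exactly on $\calc\cup\Omega$.

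\begin{assumption}
\label{ass3}
{\bf(i)} $V$ and $\mu$ are radially unbounded. {\bf(ii)} $T$ is a diffeomorphism of $\rea^n$, and $x$ is bounded on every set on which $(y,z,q_N,\dot q_N)$ is bounded.
\end{assumption}

This assumption is not displayed in \cite{YI}, but the proof there relies on it; see Remark {\bf R1}.

\subsection{One-way level sets}

Call $c>0$ \emph{regular} if $c\notin V(\Omega)$, which excludes finitely many values, and set
$$
\mu_c:=\min\{\mu(\xi)\mid V(\xi)=c\}.
$$
By Assumption \ref{ass3}(i) the level sets are compact, so $\mu_c>0$ for regular $c$. By the same assumption, $\mu_c\to\infty$ as $c\to\infty$.

\begin{proposition}
\label{prop1}
Let Assumptions \ref{ass1} and \ref{ass3}(i) hold, and let $c$ be regular. If a solution of \eqref{pH} satisfies $V(y(t_0))\le c$, and $|z|<\mu_c$ from time $t_0$ on, then $V(y)\le c$ from time $t_0$ on.
\end{proposition}

\begin{proof}
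We have $\dot y=\alpha(y,x)+z$, and $\nabla V=\Phi\nabla\Phi$ is orthogonal to $J\nabla\Phi$. Hence
\begin{equation}
\label{key}
\dot V=-\|\nabla V\|^2_{\calr}+\nabla V^\top z\;\le\;-|\nabla V|\,\big(\mu(y)-|z|\big).
\end{equation}
Thus $\dot V<0$ whenever $V=c$, and the level $c$ cannot be crossed upwards.
\end{proof}

\subsection{Remarks}

\noindent{\bf R1}
The proof of \cite[Proposition 4]{YI} infers boundedness of $y$ from that of $V$. Away from $\Omega$, it also bounds $\lambda_{\min}\{\calr\}$ and $\lambda_{\min}\{\calr\}|\nabla\Phi|^2$ below by positive constants. These properties imply Assumption \ref{ass3}(i). The same proof uses $x\mapsto(y,q_N,\dot y,\dot q_N)$ and $(y,\dot y)\mapsto(y,z)$ as global changes of coordinates that preserve boundedness, which gives (ii). The second half of (ii) follows from the first if $w$ is bounded or independent of $p$. Indeed, $q$ and $\dot y=\alpha+z$ are then bounded, and hence so is $p=M(\nabla T^\top A)^{-1}\col(\dot y,\dot q_N)$.

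\medskip\noindent{\bf R2}
The ingredients of Proposition \ref{prop1} are classical. Inequality \eqref{key} has the form familiar from input-to-state stability \cite{SON}. The use of regular levels as barriers underlies the results that locate chain recurrent sets with a Lyapunov function; see \cite[Proposition 6.4]{BEN} and \cite[Appendix A]{WEL}. We apply that idea directly to the solution. Since $w$ does not appear in \eqref{key}, the output equation need not have an autonomous limit.

\section{Main Result}
\label{sec4}

The feedback has the form $u=\beta(x,\phi(x))$. Two conditions are imposed on the closed loop in \cite{YI}.

\begin{itemize}
\item[\bf T1] The origin of the $z$-dynamics is (globally) asymptotically stable.
\item[\bf T2] The coordinates $(q_N,\dot q_N)$ are bounded along every solution.
\end{itemize}

We need {\bf T1} only for the chosen $w$. Before Subsection \ref{sec43} we use only three of its consequences: $z$ is bounded along every maximal solution, $z\to0$ if the solution exists for all $t\ge0$, and $z(0)=0$ implies $z\equiv0$.

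\subsection{Construction of the I\&I controller}

We begin with the counterpart of \cite[Proposition 3]{YI}. It needs no computation if velocities are used in place of momenta. Define
$$
\mathbf x:=\col(y,q_N,\dot y,\dot q_N),\qquad \pi(\xi,x):=\col(\xi,q_N,\alpha(\xi,x),\dot q_N),
$$
and write the derivative of \eqref{z} along \eqref{pH} as $\dot z=f_z(x)+g_z(x)u$.

\begin{proposition}
\label{prop2}
Let Assumptions \ref{ass2} and \ref{ass3}(ii) hold.
\begin{itemize}
\item[(a)] The matrix $\nabla_\xi\pi$ has rank two, and $\mathbf x=\pi(\xi,x)$ if and only if $\xi=y$ and $\phi(x)=0$.
\item[(b)] Under {\bf T1}, the set $\{\mathbf x=\pi(\xi,x)\}$ is invariant for \eqref{pH}, \eqref{target} with $u=\beta(x,0)$.
\item[(c)] If $w$ is independent of $p$, then $\beta(x,z)=-g_z^\dagger(f_z+kz)$ with $k>0$ gives $\dot z=-kz$, so {\bf T1} holds.
\end{itemize}
\end{proposition}

\begin{proof}
Claim (a) is read off from the definitions. For (b), take the solution under $u=\beta(x,\phi(x))$ with $z(0)=0$. It has $z\equiv0$, so it is also the solution under $u=\beta(x,0)$, and its output solves \eqref{target}. If $\xi(0)=y(0)$, uniqueness gives $\xi\equiv y$. In case (c), $g_z=\nabla h^\top AM^{-1}G$ has rank two, so $g_zg_z^\dagger=I_2$.
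\end{proof}

\subsection{Solution of the path following problem}

The following is the corrected form of \cite[Proposition 4]{YI}. The mapping $w$ may depend on the whole state.

\begin{proposition}
\label{main}
Consider \eqref{pH} with $u=\beta(x,\phi(x))$, under Assumptions \ref{ass1}--\ref{ass3}, {\bf T1} and {\bf T2}. Then {\bf P1} and {\bf P3} hold, and so does the following form of {\bf P2}.
\begin{itemize}
\item[\bf P2$'$] The set $\calc_0:=\{x\in\calc_x\mid\phi(x)=0\}$ is invariant. Every solution either converges to $\calc_0$, or has an output that converges to a point of $\Omega$.
\end{itemize}
Moreover, fix any $c_0$ with $0<c_0<\min_\Omega V$. A solution converges to $\calc_0$ if and only if there is a time $t_0$ with $V(y(t_0))\le c_0$ and $|z(t)|<\mu_{c_0}$ for all $t\ge t_0$.
\end{proposition}

\begin{proof}
\emph{Boundedness.} Along a maximal solution $z$ is bounded. Choose a regular $c\ge V(y(0))$ with $\mu_c>\sup|z|$. Proposition \ref{prop1} gives $V(y)\le c$, so $y$ is bounded. By {\bf T2} and Assumption \ref{ass3}(ii), so is $x$. The solution therefore exists for all $t\ge0$, and $z\to0$.

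\emph{Convergence.} Take any regular $c>\liminf V(y(t))$. There are arbitrarily late times at which $V(y)\le c$, and eventually $|z|<\mu_c$. Proposition \ref{prop1} gives $\limsup V(y(t))\le c$. Regular values are dense in $(0,\infty)$, so $V(y(t))$ converges.

The $\omega$-limit set $L$ of the bounded solution $x(t)$ is nonempty, compact, connected and invariant, and $x(t)$ converges to it \cite[Section 6.3]{TES}. On $L$ we have $z=0$ and $V(y)$ is constant, so \eqref{key} forces $\nabla V(y)=0$. Thus $h(L)$ is a connected subset of $\calc\cup\Omega$. Either it is a single point of $\Omega$, or it lies in $\calc$, in which case $L\subset\calc_0$.

If a time $t_0$ as in the statement exists, Proposition \ref{prop1} keeps $V(y)\le c_0$, which rules out a limit in $\Omega$. Conversely, convergence to $\calc_0$ gives $V(y)\to0$, so every large $t_0$ will do.

\emph{Invariance.} A solution starting in $\calc_0$ has $z\equiv0$. Then $\dot V\le0$ by \eqref{key}, so $V(y)\equiv0$.

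\emph{Forward motion.} At an equilibrium $\dot y=0$, and $z$ is constant, hence zero by {\bf T1}. So $\alpha=0$ there. On $\calc_x$, however, $\alpha=wJ\nabla\Phi\neq0$.
\end{proof}

\subsection{Almost global convergence}
\label{sec43}

Proposition \ref{main} leaves open how many solutions end at $\Omega$. We answer this when $w$ depends only on $\xi$, which is the case for which \cite[Proposition 2]{YI} claims almost global stability. The condition below appears as a sufficient one, for $z\equiv0$ and constant gains, in \cite[Corollary 1]{KAP}. The proof uses the standard cone argument behind the stable manifold theorem, with the cone supplied by the Hessian of $V$.

\begin{proposition}
\label{prop4}
In the setting of Proposition \ref{main}, suppose that $w=w_0(\xi)$, that the $z$-dynamics has the form $\dot z=\psi(z)$, and that $\nabla^2\Phi$ is nonsingular on $\Omega$. If no point of $\Omega$ is a local minimum of $V$, then the solution converges to $\calc_0$ for Lebesgue almost every $x(0)$. Otherwise, convergence to $\calc_x$ fails on a nonempty open set of initial states.
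\end{proposition}

\begin{proof}
The pair $(y,z)$ now obeys the autonomous system $\dot y=\alpha(y)+z$, $\dot z=\psi(z)$. Fix $a\in\Omega$. The matrix $S:=\nabla^2V(a)=\Phi(a)\nabla^2\Phi(a)$ is nonsingular.

Suppose $a$ is not a local minimum, so that $e^\top Se<0$ for some $e$. Near $a$ we have $\alpha=(\frac{w_0}{\Phi}J-\calr)\nabla V$, and therefore
$$
v^\top S\,\frac{\partial\alpha}{\partial\xi}(a)\,v=-\|Sv\|^2_{\calr(a)}<0\qquad\text{for } v\neq0.
$$
This quadratic form stays negative definite on a closed disc $B$ centred at $a$. Integrating along segments gives
$$
(\xi-\xi')^\top S\,\big(\alpha(\xi)-\alpha(\xi')\big)\le0\qquad\text{for }\xi,\xi'\in B.
$$
Let $\Sigma$ be the Borel set of pairs $(y(0),z(0))$ whose output stays in $B$ and tends to $a$. Two such solutions with the same $z(0)$ have the same $z(t)$. If $\delta$ is the difference of their outputs, then $\delta^\top S\delta$ is nonincreasing and tends to zero, so $\delta(0)^\top S\delta(0)\ge0$. Hence every line with direction $(e,0)$ meets $\Sigma$ at most once, and $\Sigma$ is null by Fubini's theorem.

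Every solution with $y\to a$ lies in $\Sigma$ at some integer time. Flow maps are local diffeomorphisms, so these solutions start in a null subset of $\rea^4$. The map $x\mapsto(y,z)$ is a submersion, because $\partial y/\partial p=0$ while $\partial y/\partial q$ and $\partial z/\partial p=\nabla h^\top AM^{-1}$ have rank two. So the corresponding set of $x(0)$ is null too. Since $\Omega$ is finite, {\bf P2$'$} gives the first claim.

Now suppose $a$ is a local minimum, so that $S>0$. Choose a closed disc $D$ centred at $a$ and disjoint from $\calc$, and a regular $c$ with $V(a)<c<\min_{\partial D}V$. By stability, there is $\varepsilon>0$ such that $|z(0)|<\varepsilon$ implies $|z(t)|<\mu_c$ for all $t\ge0$. The conditions $y\in\mathrm{int}\,D$, $V(y)<c$ and $|z|<\varepsilon$ define an open set of states, which contains those with $h(q)=a$ and $p=0$. By Proposition \ref{prop1}, the output of a solution starting in this set never reaches $\partial D$.
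\end{proof}

\subsection{Remarks}

\noindent{\bf R3}
Both halves of {\bf P2} fail for \emph{every} system covered by Proposition \ref{main}. First, start with $h(q)=a\in\Omega$ and $p=0$. Since $\alpha(a,\cdot)=0$, we get $z\equiv0$, and then $y\equiv a$ by uniqueness. Second, start with $h(q)\in\calc$ and choose $p$ so that $\dot y=\nabla\Phi(y)$. Then $\dot\Phi\neq0$, and the solution leaves $\calc_x$ whatever the input.

\medskip\noindent{\bf R4}
These failures trace back to two steps of the proof in \cite{YI}. The equation $\dot\Phi=-\|\nabla\Phi\|^2_{\calr}\Phi+\nabla\Phi^\top z$ is treated there as a perturbed exponentially stable system, although its coefficient vanishes on $\Omega$. Also, the set $\{\phi=0\}$ is identified with $\calc_x$.

\medskip\noindent{\bf R5}
A solution that converges to $\calc_0$ keeps circulating along the path. Indeed, $(J\nabla\Phi)^\top\dot y=w|\nabla\Phi|^2\neq0$ on its compact, connected limit set. So the tangential velocity eventually has a fixed sign and is bounded away from zero.

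\section{Examples}
\label{sec5}

Unless stated otherwise, the plant is
\begin{equation}
\label{plant}
\ddot y=u,\qquad\ddot q_3=-q_3,\qquad y=\col(q_1,q_2),\qquad q_N=q_3.
\end{equation}
This is \eqref{pH} with $n=3$, $m=2$, $A=M=I_3$, $R=0$ and $U=\frac12q_3^2$. It satisfies Assumption \ref{ass2}, and {\bf T2} holds for every input.

\subsection{Convergence need not be almost global}

Take $w=1$, $\calr=I_2$ and $u=\dot\alpha-z$, so that $\dot z=-z$. Describe the unit circle by
$$
\Phi(\xi)=(|\xi|^2-1)(1+2\xi_1^2+3\xi_2^2),\qquad
\nabla\Phi(\xi)=\begin{bmatrix}2\xi_1(4\xi_1^2+5\xi_2^2-1)\\2\xi_2(5\xi_1^2+6\xi_2^2-2)\end{bmatrix}.
$$
The two parentheses in $\nabla\Phi$ differ by $|\xi|^2-1$, and both are at least $3$ when $|\xi|\ge1$. They therefore never vanish together, and
$$
\Omega=\big\{(0,0),\ (\pm\tfrac12,0),\ (0,\pm\tfrac1{\sqrt3})\big\}.
$$
At these points $\Phi<0$, and $\nabla^2\Phi$ equals $\diag(-2,-4)$, $\diag(4,-\frac32)$ and $\diag(\frac43,8)$, respectively. All hypotheses of Proposition \ref{prop4} hold. Since $\nabla^2V(0)=\diag(2,4)>0$, convergence to the path fails on an open set of initial states.

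Furthermore, $V-V(0)$ is a strict local Lyapunov function for \eqref{target} at the origin. The origin is thus asymptotically stable, contrary to the almost global claim of \cite[Proposition 2]{YI}. For the same circle with $\Phi=|\xi|^2-1$, Proposition \ref{prop4} does give almost global convergence.

\subsection{The added conditions cannot be omitted}

In the three cases below $\Phi=|\xi|^2-1$.

\medskip\noindent\emph{Assumption \ref{ass3}(i).}
Choose $w_0(\xi)$ and a scalar $\calr(\xi)>0$ such that $w_0=1$ on $\calc$, while $w_0=0$ and $\calr\nabla V=\xi/(4|\xi|^2)$ for $|\xi|\ge2$. The feedback $u=\dot\alpha-|z|^2z$ gives $\dot z=-|z|^2z$, so {\bf T1} holds. Yet
$$
y(t)=\col\big(\sqrt{t/2},\,0\big),\qquad z(t)=\col\big(1/\sqrt{2t},\,0\big),\qquad t\ge8,
$$
is an unbounded solution.

\medskip\noindent\emph{Assumption \ref{ass3}(ii).}
Take $U=0$, $N(q)=\arctan q_3$, $w=1$, $\calr=I_2$ and $u=\dot\alpha-z$. Then $T$ is injective, and {\bf T1} and {\bf T2} hold. Yet there are solutions with $q_3(t)=t$.

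\medskip\noindent\emph{Condition {\bf T1} in Proposition \ref{prop2}(b).}
This condition is absent from \cite[Proposition 3]{YI}, but something is needed when $w$ depends on $p$. Take $\calr=I_2$ and $w=\big((J\xi)^\top\dot y+q_3\big)/(2|\xi|^2)$ for $|\xi|\ge2$. Then $(Jy)^\top z=-q_3$ for $|y|\ge2$. There are states with $|y|>2$, $z=0$ and $\dot q_3\neq0$, and they leave $\{z=0\}$ under every input.

\section{Concluding Remarks}
\label{sec6}

The corrected main result of \cite{YI} rests on inequality \eqref{key}. One high level of $V$ gives boundedness. The regular levels together make $V$ converge, and invariance of the limit set then identifies the limit. The corrections show that the choice of $\Phi$ matters, since two functions defining the same circle can give almost global convergence or trap an open set of initial states.

Proposition \ref{main} also applies when $w$ or the $z$-dynamics depends on other coordinates, and when the critical points are degenerate. In those cases we have not determined when the exceptional set has measure zero.

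\end{document}
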